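# ON THE LIMITS OF UNIFORM ASYMPTOTIC LINEARITY FOR REGRESSION M-PROCESSES

Claude

*Autonomous unpublished manuscript*

Hadamard differentiability on D[0,1] gives uniform asymptotic linearity of M-processes for scores of bounded variation. We determine how far the linearity extends, for one regressor and continuous compactly supported scores. Within the scores of modulus $O((\log\log 1/\delta)^{-2})$, an entropy criterion is necessary and sufficient for the centered process to vanish under all designs of order $n^{-1/2}$. Sharp conditions on regular moduli of continuity follow, together with scores for which linearity holds in the location model and fails in regression.

AMS Subject Classifications: 62F35, 62J05, 60F17

Key words and phrases: asymptotic linearity, entropy, Hadamard differentiability, lacunary series, M-process, statistical functional process.

## 1. INTRODUCTION

In the linear model $X_i=\beta c_i+Z_i$, with i.i.d. errors having distribution function (d.f.) $F$, an M-estimator with score $\psi$ is studied through the process

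$$M_n(u)=\sum_{i=1}^n c_{ni}\,\psi(Z_i-uc_{ni}),\tag{1.1}$$

where the $c_{ni}$ are the regression constants normalized by $\sum c_{ni}^2=1$. The main tool is the linearity property of Jurečková [7]: for a constant $\gamma$ and each $K>0$,

$$\sup_{|u|\le K}|M_n(u)-M_n(0)+u\gamma|\xrightarrow{P}0.\tag{1.2}$$

Ren and Sen [13] approach (1.2) through $S_n^*(t,u)=\sum c_{ni}I(Z_i\le F^{-1}(t)+uc_{ni})$. They assume $0\le c_{ni}=O(n^{-1/2})$ and a positive, uniformly continuous error density. For every functional $\tau$ on D[0,1] that is Hadamard differentiable at the uniform d.f. $U$, they prove that the first order remainder satisfies

$$\sup_{|u|\le K}\Big|\sum_{i=1}^n c_{ni}\ \mathrm{Rem}\Big[\frac{S_n^*(\cdot,u)}{\sum_j c_{nj}}-U\Big]\Big|\xrightarrow{P}0.\tag{1.3}$$

In their program $M_n(u)=\int\psi\circ F^{-1}\,dS_n^*(\cdot,u)$ is the derivative. Continuity of the derivative in the uniform norm forces $\psi$ to have bounded variation. A stronger norm or a weaker notion of derivative might admit more scores, and we ask how many.

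Monotone scores and their differences are treated in Bickel [2], Jurečková [7] and Koul [10]. He and Shao [5] allow nonmonotone scores with polynomial bounds on local oscillation. Other extensions, for indicator scores, concern many regressors (Chen and Lockhart [4]) or discontinuous densities (Bücher, Segers and Volgushev [3]). For a score with modulus of continuity $\omega$, the weakest sufficient condition that we know is the entropy integral condition

$$\sum_{m\ge1}m^{-1/2}\,\omega(2^{-m})<\infty\tag{1.4}$$

(Jain and Marcus [6]; van der Vaart and Wellner [16], Section 2.11). General two-sided bounds for empirical processes involve an optimal decomposition of the function class (Talagrand [15]). We know of no earlier necessary and sufficient condition for (1.2) stated in terms of a nonmonotone score alone.

We work with the centered form of (1.2), which is equivalent to (1.2) when the error density is absolutely continuous. For continuous compactly supported scores we obtain the following.

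1. **An exact criterion.** Linearity holds for all the designs of [13] if $\int\psi\,d\nu$ is within $o(n^{-1/2})$ of the Lebesgue mean of $\psi$, uniformly over certain measures $\nu$ of entropy dimension at least $1-1/n$. For scores of modulus $O((\log\log1/\delta)^{-2})$ this is also necessary. When it fails, linearity fails for almost every sequence of regressors in $[1,2]$.

2. **Sharp moduli.** Let $\omega(\delta)/\sqrt\delta$ be nonincreasing, and cut the series (1.4) into blocks at $2,2^2,2^{2^2},\dots$. All scores of modulus $\omega$ are linear under the designs of [13] exactly when the block sums tend to zero. Under Noether's condition $\max c_{ni}\to0$, the exact requirement is that the block sums be square summable. Thus (1.4) is not the boundary, and the two design conditions admit different scores.

3. **Examples.** For each $0<\alpha<1/2$ there is a score which is linear in the location model, but whose expected linearization error in regression can be of order $n^{1/2-\alpha}$. Also, (1.3) can fail for a quadratic von Mises functional with a continuous kernel.

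The upper bound measures the information that a data-dependent value of $u$ carries about the residuals, in the spirit of Russo and Zou [14] and Asadi, Abbe and Verdú [1]. The lower bound shows that a generic design can use a fixed fraction of that information at all relevant scales at once. It adapts the energy method for Marstrand's projection theorem (Kaufman [9], Mattila [12]). Lacunary series and Riesz products are classical sources of examples (Kahane [8]).

Section 2 fixes the notation and assumptions. Section 3 states the criterion and derives its consequences, and Section 4 proves the criterion.

## 2. PRELIMINARY NOTIONS

We write $\log$ for the logarithm to base 2 and $\ln$ for the natural one. The number $K>0$ is fixed. Constants $C$ may change from line to line and do not depend on $n$. Inequalities are asserted for large $n$.

Let $\mathcal C$ be the class of continuous $\psi:R\to R$ vanishing outside $[0,1]$. Any other compact support reduces to this one by an affine change of variable. Let $\omega_\psi$ be the modulus of continuity of $\psi$, and put

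$$\Delta_n=\sup_{|u|\le K}\big|M_n(u)-M_n(0)-E[M_n(u)-M_n(0)]\big|.\tag{2.1}$$

The following assumptions will be used.

(A1) $c_{ni}\ge0$ and $\sum_{i=1}^n c_{ni}^2=1$.

(A2) $\max_i c_{ni}\le An^{-1/2}$ for some constant $A$.

(A2′) $\max_i c_{ni}\to0$.

(B) $F$ has a positive, bounded, continuous density $f$.

(C) $\omega_\psi(\delta)=O((\log\log1/\delta)^{-2})$ as $\delta\to0$.

The design conditions of [13] are (A1) and (A2). If $f$ is absolutely continuous, then $h\mapsto E\psi(Z_1-h)$ has derivative $\int\psi f'$ at zero. In that case, under (A1) and (A2′), property (1.2) with $\gamma=-\int\psi f'$ is equivalent to $\Delta_n\xrightarrow{P}0$.

DEFINITION. Let $a_1,a_2,\dots$ be i.i.d. uniform on $[1,2]$ and independent of the errors. The *generic design* is $c_{ni}=a_i/(\sum_{j\le n}a_j^2)^{1/2}$. Each realization satisfies (A1) and (A2).

Let $\lambda$ be Lebesgue measure on $\mathbb T=R/Z$, identified with $[0,1)$. Dyadic intervals and cubes of side $2^{-m}$ are said to have *level* $m$, and $\Pi_m$ denotes averaging over the intervals of level $m$. For a probability measure $\nu$ on $\mathbb T$, let

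$$D_m(\nu)=\sum_{I\text{ of level }m}\nu(I)\log\frac{\nu(I)}{\lambda(I)}.\tag{2.2}$$

This is $m$ minus the entropy of the first $m$ binary digits. It is convex in $\nu$.

DEFINITION. Put $\ell=\ell_n=12\lceil\log n\rceil$. Let $\mathcal N_n$ consist of the probability measures $\nu$ with $D_\ell(\nu)=0$ and $D_m(\nu)\le m/n$ for all $m$. The *entropy sensitivity* of $\psi$ is

$$\Gamma_n(\psi)=\sqrt n\,\sup_{\nu\in\mathcal N_n}\Big|\int\psi\,d(\nu-\lambda)\Big|.\tag{2.3}$$

It involves neither $F$, $K$ nor the design.

DEFINITION. A positive nondecreasing function $\omega$ on $(0,1]$ is an *admissible modulus* if $\omega(0+)=0$ and $\omega(\delta)/\sqrt\delta$ is nonincreasing. Let $\mathcal C_\omega=\{\psi\in\mathcal C:\omega_\psi=O(\omega)\}$. With $t_0=1$ and $t_{k+1}=2^{t_k}$, put

$$J_k=\sum_{t_{k-1}<m\le t_k}m^{-1/2}\,\omega(2^{-m}).\tag{2.4}$$

For example, $\omega_\alpha(\delta)=(2\alpha+\ln(1/\delta))^{-\alpha}$ is admissible for each $\alpha>0$.

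We need three facts about independent integrable random elements $W_i$ of a separable Banach space and independent random signs $\epsilon_i$. They follow from Ledoux and Talagrand [11], Lemma 6.3, Theorem 4.4 and Proposition 6.8.

(F1) $E\|\sum(W_i-EW_i)\|\le2E\|\sum\epsilon_iW_i\|$. If $EW_i=0$, then $E\|\sum\epsilon_iW_i\|\le2E\|\sum W_i\|$.

(F2) For fixed vectors $x_i$ and numbers $|s_i|\le1$, $E\|\sum\epsilon_is_ix_i\|\le E\|\sum\epsilon_ix_i\|$.

(F3) If $EW_i=0$, $\|W_i\|\le b$ and $P(\|\sum W_i\|>t)\le1/100$, then $E\|\sum W_i\|\le C(b+t)$, with $C$ absolute.

Under (A2′), (F3) shows that for any $r_n\ge1$, $\Delta_n/r_n\to0$ in probability if and only if $E\Delta_n/r_n\to0$.

Finally, let $Y_i$ be i.i.d. uniform on $\mathbb T$. Each $\psi\in\mathcal C$ is also a continuous function on $\mathbb T$, and arguments involving the $Y_i$ are read modulo one. For $w,b\in R^n$ and $h>0$, put

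$$V(w,b,h)=E\sup_{|v|\le h}\Big|\sum_{i=1}^nw_i[\psi(Y_i-vb_i)-\psi(Y_i)]\Big|.\tag{2.5}$$

The summands have mean zero.

## 3. MAIN RESULTS

THEOREM 3.1. Let $\psi\in\mathcal C$ and assume (B).

(i) If $\Gamma_n(\psi)\to0$, then $\Delta_n\xrightarrow{P}0$ for every design satisfying (A1) and (A2).

(ii) Assume (C). If $\Gamma_n(\psi)\not\to0$, then for almost every realization of the generic design, $\Delta_n$ does not tend to zero in probability.

(iii) For every design satisfying (A1) and (A2),

$$E\Delta_n\le C\big\{\Gamma_n(\psi)+\omega_\psi(n^{-1/2})\sqrt{\log n}+n^{-1/2}\log n\big\}.\tag{3.1}$$

Under (C), for the generic design and with the expectation also taken over the $a_i$,

$$E\Delta_n\ge C^{-1}\Gamma_n(\psi)-C\big\{\omega_\psi(n^{-1/2})+n^{-1/10}\big\}.\tag{3.2}$$

Section 4 contains the proof and does not use the rest of this section. In the next theorem sufficiency is ordinary truncated chaining. The point is that nothing weaker will do.

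THEOREM 3.2. Let $\omega$ be admissible and assume (B).

(i) $\Delta_n\xrightarrow{P}0$ for all $\psi\in\mathcal C_\omega$ and all designs satisfying (A1) and (A2), if and only if $J_k\to0$.

(ii) $\Delta_n\xrightarrow{P}0$ for all $\psi\in\mathcal C_\omega$ and all designs satisfying (A1) and (A2′), if and only if $\sum J_k^2<\infty$.

Proof. *Sufficiency.* Let $G$ be a set of at most $N$ indices, each with $c_{ni}\le2^{-s}$, where $s\le N$ is a large integer. Put $A_G^2=\sum_{i\in G}c_{ni}^2$, and let $\Delta_G$ be (2.1) with the sums restricted to $G$.

Put $\pi_0u=0$. For $j\ge1$, let $\pi_ju$ be $u$ rounded towards zero to a multiple of $K2^{-(2^j-1)s}$. There are at most $3\cdot2^{2^{j+1}s}$ pairs $(\pi_ju,\pi_{j+1}u)$. Within a pair, each argument of $\psi$ moves by at most $K2^{-2^js}$. By Hoeffding's inequality, the largest centered increment over these pairs has expectation at most

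$$CA_G\,(2^js)^{1/2}\,\omega(2^{-2^js}).$$

Stop at the first $j$ with $2^js\ge N$. By Cauchy–Schwarz, what remains is at most $CA_G\sqrt N\,\omega(2^{-N})$. Monotonicity of $\omega$ gives

$$\sqrt m\,\omega(2^{-m})\le2\sum_{m/2<r\le m}r^{-1/2}\omega(2^{-r}),\tag{3.3}$$

and hence

$$E\Delta_G\le CA_G\sum_{s/2<m\le N}m^{-1/2}\omega(2^{-m}).\tag{3.4}$$

Under (A2), take all indices, $N=n$ and $s=\lfloor\frac13\log n\rfloor$. For $t_k<n\le t_{k+1}$ we get $E\Delta_n\le C(J_{k-1}+J_k+J_{k+1})$.

Under (A2′), apply (3.4) to $G_k=\{i:t_k<c_{ni}^{-2}\le t_{k+1}\}$, with $N=t_{k+1}$ and $s=t_{k-1}/2$. This gives

$$E\Delta_n\le C\sum_kA_{G_k}(J_{k-1}+J_k+J_{k+1}).$$

Here $\sum A_{G_k}^2=1$, and the least $k$ with $G_k\ne\emptyset$ tends to infinity. Cauchy–Schwarz completes the proof of sufficiency.

*An extremal score.* Put $\delta_j=2^{-2^j}$, $d_j=\omega(\delta_j)-\omega(\delta_{j+1})$ and

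$$\psi(x)=I(0\le x\le1)\sum_{j\ge2}d_j\sin(2\pi x/\delta_j).\tag{3.5}$$

Then $\psi\in\mathcal C_\omega$, because admissibility gives

$$\sum_jd_j\min(1,\delta/\delta_j)\le\omega(\delta)+\omega(\delta)\sum_{\delta_j>\delta}(\delta/\delta_j)^{1/2}\le C\omega(\delta).\tag{3.6}$$

Define $\nu$ by making the binary digits $x_1,x_2,\dots$ independent. For $2^j\ge\ell$, let the digit $x_{2^j+1}$ be zero with probability $(1+\theta_j)/2$, where $\theta_j=\frac12\min(1,2^j/n)^{1/2}$. Let all other digits be fair. Then $D_\ell(\nu)=0$ and $D_m(\nu)\le\sum_{2^j<m}2\theta_j^2\le m/n$, so $\nu\in\mathcal N_n$.

With $r=2^j$ we have $\sin(2\pi x/\delta_j)=(-1)^{x_{r+1}}\sin\pi y$, where $y=0.x_{r+2}x_{r+3}\dots$ in binary. The factors are independent. The second is nonnegative, and is at least $\sin(\pi/4)$ with probability at least $1/2$. So the $\nu$-mean of this term is at least $\theta_j/3$ if $2^j\ge\ell$, and zero otherwise. Since $\int\psi\,d\lambda=0$ and $\omega(2^{-m})\le\sum_{2^{j+1}>m}d_j$,

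$$\sqrt n\int\psi\,d(\nu-\lambda)\ge\frac16\sum_{2^j\ge\ell}d_j\min(2^j,n)^{1/2}\ge\frac1{18}\sum_{2\ell\le m\le n}m^{-1/2}\omega(2^{-m}).\tag{3.7}$$

Write $R_k$ for the last sum when $n=t_k$, in which case $2\ell=24t_{k-1}$. By (3.3), for large $k$,

$$R_k\le J_k\le R_k+CR_{k-1}.\tag{3.8}$$

*Necessity in (i).* In both necessity statements we may replace $\omega$ by the admissible modulus $\min(\omega,\omega_{1/2})$. Indeed, if the block sums of this minimum tend to zero, then by (3.3) it agrees with $\omega$ at $2^{-m}$ for all large $m$. So assume $\omega\le\omega_{1/2}$. Then (3.5) satisfies (C). If $J_k\not\to0$, then $\Gamma_n(\psi)\not\to0$ by (3.7) and (3.8), and Theorem 3.1(ii) applies.

*Necessity in (ii).* By (i), we may suppose that $J_k\to0$ and $\sum J_k^2=\infty$. The same then holds for $R_k$. For each large $k_0$ we can therefore find a finite set $\Lambda$ of integers $k\ge k_0$, all of one parity, with

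$$R_k\ge1/k\quad(k\in\Lambda),\qquad1\le\sum_{k\in\Lambda}R_k^2\le2.$$

For each $k\in\Lambda$ take a block of $t_k$ observations. In that block put $w_i=R_kt_k^{-1/2}$ and $b_i=w_ia_i$, and let

$$\Phi_k(v)=t_k^{-1/2}\sum_{i\text{ in block }k}\psi(Y_i-vb_i).$$

In increasing order of $k$, choose $v_k\in[0,t_k^{-1/2}/R_k]$ to maximize $\Phi_k(\sum_{j\le k}v_j)$. Given the earlier blocks, the variables $Y_i-b_i\sum_{j<k}v_j$ in block $k$ are i.i.d. uniform and independent of the $a_i$. Proposition 4.7 and (3.7) therefore give

$$E\Phi_k\Big(\sum_{j\le k}v_j\Big)\ge\kappa R_k/18-Ct_k^{-1/10},$$

where $\kappa>0$ is absolute.

The later $v_j$ have $j\ge k+2$, so their sum is at most $2^{-t_{k+1}/3}$. As $\omega\le\omega_{1/2}$, they change $\Phi_k$ by at most $C(t_k/t_{k+1})^{1/2}$. Hence $v=\sum v_k$ satisfies

$$E\sum_{k\in\Lambda}R_k[\Phi_k(v)-\Phi_k(0)]\ge\kappa/18-o(1)\qquad(k_0\to\infty).$$

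Also $0\le v\le K/3$ for large $k_0$. Some realization of the $a_i$ therefore has $V(w,b,K/3)\ge\kappa/20$.

Let $n=\sum_{k\in\Lambda}t_k$ and $c_{ni}=b_i/(\sum b_j^2)^{1/2}$. Since $1\le\sum b_j^2\le8$, Lemma 4.1 shows that $E\Delta_n$ stays away from zero as $k_0\to\infty$, while $\max c_{ni}\to0$. Use these designs along a sequence of distinct sample sizes, and equal constants for all other $n$. □

All cases of Theorem 3.2 occur. Given $b>0$, put $e_m=k^{-b}m^{-1/2}/t_{k-1}$ for $t_{k-1}<m\le t_k$. Then $\omega(\delta)=\sup_me_m\min\{1,(2^m\delta)^{1/2}\}$ is admissible, and $J_k\asymp k^{-b}$. For $b\le1/2$, linearity holds throughout $\mathcal C_\omega$ under (A2) but not under (A2′). For $1/2<b\le1$, it holds under (A2′) although (1.4) fails.

COROLLARY 3.3. Assume (B) and let $\alpha>0$. Let $\psi_\alpha$ be the score (3.5) built from $\omega_\alpha$, and put

$$r_n=\begin{cases}n^{1/2-\alpha}&\alpha<1/2,\\ \log n&\alpha=1/2,\\ (\log n)^{1/2-\alpha}&\alpha>1/2.\end{cases}$$

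(i) Under (A1) and (A2), $E\Delta_n=O(r_n)$ for each $\psi\in\mathcal C_{\omega_\alpha}$. For $\psi_\alpha$, some such design has $E\Delta_n\ge r_n/C$.

(ii) For $\psi_\alpha$ and the location design $c_{ni}=n^{-1/2}$, we have $E\Delta_n\to0$.

(iii) Let $f$ be absolutely continuous. For d.f.'s $G$ on $[0,1]$, put

$$\tau(G)=\Big[\int\psi_\alpha\circ F^{-1}\,d(G-U)\Big]^2.$$

This functional is weakly continuous, with Gâteaux derivative zero at $U$. Under (A1) and (A2), the expression inside the supremum in (1.3) is $O_P(n^{-1/2})$ for each fixed $u$. However, (1.3) holds for all such designs if and only if $\alpha>1/4$.

Proof. The upper bound in (i) is (3.4). The lower bound follows from (3.2) and (3.7), on choosing a suitable realization of $a_1,\dots,a_n$ for each $n$.

In the location design, the $j$-th term of (3.5) contributes to $V(c,c,K)$ at most

$$d_j\min(2,\,2\pi Kn^{-1/2}/\delta_j)\ E\Big|n^{-1/2}\sum_{r=1}^ne^{2\pi\mathrm iY_r/\delta_j}\Big|.$$

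The expectation is at most one. So (ii) follows from (3.6) and Lemma 4.1.

In (iii), the expression in (1.3) equals $[M_n(u)-EM_n(0)]^2/\sum c_{ni}$, and $\sum c_{ni}\asymp\sqrt n$. The bracket is $O_P(1)$ for fixed $u$, and the supremum of its absolute value is $\Delta_n+O_P(1)$. Thus (1.3) is equivalent to $\Delta_n=o_P(n^{1/4})$. Now apply (i) and (F3). □

## 4. PROOF OF THEOREM 3.1

Throughout, $\psi\in\mathcal C$ is not identically zero, and (B) holds. We first transfer the problem to uniform errors on $\mathbb T$. We then prove the upper bound, and finally the lower bound. Write $c=(c_{n1},\dots,c_{nn})$.

LEMMA 4.1. (a) If $|w_i|\le s|w_i'|$ for all $i$, then $V(w,b,h)\le4sV(w',b,h)$.

(b) Assume (A1) and (A2′), and put $\eta_n=\omega_\psi(K\max_ic_{ni})$. Then

$$E\Delta_n\le C\{V(c,c,K)+\eta_n\},\qquad V(c,c,K)\le C\{E\Delta_n+\eta_n\}.$$

Proof. Part (a) follows from (F1) and (F2).

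For $z\in[0,1)$, let $W_i(z)\in C[-K,K]$ be the function $u\mapsto c_{ni}[\psi(z-uc_{ni})-\psi(z)]$, with arguments read modulo one. Put $W_i(z)=0$ for other $z$. This agrees with the corresponding function on the real line unless $z$ is within $Kc_{ni}$ of $0$ or $1$, and then the difference is at most $Cc_{ni}\eta_n$. Consequently

$$\tilde\Delta=\Big\|\sum_i[W_i(Z_i)-EW_i(Z_i)]\Big\|\quad\text{satisfies}\quad|E\tilde\Delta-E\Delta_n|\le C\eta_n.$$

Let $f^*=\max(1,\sup f)$, and let $\xi_i$ be independent Bernoulli variables with mean $1/f^*$. By (F1) and Jensen's inequality,

$$E\tilde\Delta\le2f^*E\Big\|\sum\epsilon_i\xi_iW_i(Z_i)\Big\|.$$

The variable $\xi_iW_i(Z_i)$ has the law of $\xi_i'W_i(Y_i)$, where $\xi_i'$ is Bernoulli with conditional mean $f(Y_i)/f^*$. Applying (F2) conditionally and then (F1), we get $E\tilde\Delta\le4f^*V(c,c,K)$.

Conversely, let $f_*=\min_{[0,1]}f$, and now let $\xi_i$ have mean $f_*$. We can realize $Z_i$ as $Y_i$ when $\xi_i=1$, and as an independent variable otherwise. Given the $\xi_i$, the sum defining $\tilde\Delta$ is $S+S'$, where $S=\sum\xi_iW_i(Y_i)$ is centered and independent of $S'$. Jensen's inequality gives $E\|S'\|\le E\tilde\Delta$, so $E\|S\|\le2E\tilde\Delta$. It also gives $E\|S\|\ge f_*V(c,c,K)$. □

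LEMMA 4.2. Assume (A1). Let $\hat u$ be any random variable with values in $[-K,K]$, and let $\nu_i$ be the law of $Y_i-\hat uc_{ni}$. Then, for every $m$,

$$\sum_{i=1}^nD_m(\nu_i)\le m+\log(1+2K\sqrt n).$$

Proof. Let $B\subset\mathbb T^n$ be a cube of level $m$. If $Y-\hat uc\in B$, then $Y$ lies in the set swept out by $B$ along the segment $[-K,K]c$. That set has volume at most

$$2^{-mn}+2^{-m(n-1)}\,2K\sum c_{ni}\le2^{-mn+m}(1+2K\sqrt n).$$

The random cube containing $Y-\hat uc$ therefore has entropy at least $mn-m-\log(1+2K\sqrt n)$. By subadditivity, this entropy is at most $\sum_i[m-D_m(\nu_i)]$. □

From now on, let

$$\varphi(r)=r\ln r-r+1,\qquad\sigma(h)=\sup_{|s|\le h}\|\psi(\cdot+s)-\psi\|_{L^2(\mathbb T)}.$$

PROPOSITION 4.3. Under (A1) and (A2),

$$V(c,c,K)\le C\big\{\Gamma_n(\psi)+\sigma(n^{-1/2})\sqrt{\log n}+n^{-1/2}\log n\big\}.$$

Proof. Put $h=n^{-1/2}$. On $\mathbb T$, write $\psi=g_0+g$, where $g_0(x)=h^{-1}\int_0^h\psi(x+s)\,ds$. Then

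$$\|g\|_2\le\sigma(h),\qquad\|g_0'\|_2\le\sigma(h)/h,\qquad\|g_0'\|_\infty\le C\sqrt n.$$

As $g_0'$ has mean zero, the contribution of $g_0$ to $V(c,c,K)$ is at most

$$\int_{-K}^KE\Big|\sum c_{ni}^2\,g_0'(Y_i-uc_{ni})\Big|\,du\le2KA\,\sigma(h).$$

The process associated with $g$ vanishes at $u=0$. It is therefore enough to bound its expected maximum and to argue in the same way for $-g$. Let $\hat u$ be its smallest maximizer. With $\nu_i$ as in Lemma 4.2, the expected maximum equals

$$A\sqrt n\int g\,d(\nu-\lambda),\qquad\text{where}\quad\nu=\lambda+\sum_i\frac{c_{ni}}{A\sqrt n}(\nu_i-\lambda).\tag{4.1}$$

The coefficients in $\nu$ lie in $[0,1/n]$. So $\nu$ is a probability measure, and convexity gives $D_m(\nu)\le2m/n$ for $m\ge\ell$.

Let $r$ be the function equal to $r_I=\nu(I)/\lambda(I)$ on each interval $I$ of level $\ell$. Since $\int\varphi(r)\,d\lambda\le2\ell/n$,

$$\int_{r\le2}(r-1)^2\,d\lambda+\nu\{r>2\}\le C\ell/n.\tag{4.2}$$

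Let $\nu^I$ and $\lambda^I$ be the conditional laws on $I$, and put

$$\nu'=\lambda+\tfrac12\sum_{r_I\le2}\nu(I)(\nu^I-\lambda^I).$$

Then $\nu'(I)=\lambda(I)$ for all these intervals. When $r_I\le2$, the conditional law of $\nu'$ on $I$ is $(r_I/2)\nu^I+(1-r_I/2)\lambda^I$. Convexity and the chain rule for entropy give

$$D_m(\nu')\le\tfrac12[D_m(\nu)-D_\ell(\nu)]\le m/n\qquad(m\ge\ell).$$

Thus $\nu'\in\mathcal N_n$. Now

$$\int g\,d(\nu-\lambda)=\int g\,(r-1)\,d\lambda+\sum_{r_I>2}\nu(I)\int g\,d(\nu^I-\lambda^I)+2\int g\,d(\nu'-\lambda).$$

By (4.2), the first two terms together are at most $C\{\sigma(h)\sqrt{\ell/n}+\ell/n\}$. The last is at most $2\Gamma_n(\psi)/\sqrt n+C\sqrt n\,2^{-\ell}$, by the bound on $\|g_0'\|_\infty$. Insert these estimates in (4.1). □

LEMMA 4.4. If $\Gamma_n(\psi)\to0$, then $\sigma(h)=o((\log1/h)^{-1/2})$.

Proof. Let $n=2^j$, so that $\ell=12j$. Put $g=\Pi_{2\ell}\psi-\Pi_\ell\psi$ and $s=\|g\|_2$. If $s>0$, let

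$$d\nu=(1+tg)\,d\lambda,\qquad t=\min\Big\{\frac1s\sqrt{\frac{\ell}{2n}},\ \frac1{2\|\psi\|_\infty}\Big\}.$$

Then $D_\ell(\nu)=0$ and $D_m(\nu)\le\log(1+t^2s^2)\le\ell/n$, so $\nu\in\mathcal N_n$. Hence $\Gamma_n(\psi)\ge\sqrt n\,ts^2$. For either value of $t$, this forces $s\sqrt\ell\to0$.

Summing over $\ell,2\ell,4\ell,\dots$ gives $\|\psi-\Pi_m\psi\|_2=o(m^{-1/2})$ along multiples of 12. Finally,

$$\sigma(h)\le2\|\psi-\Pi_m\psi\|_2+2\|\psi\|_\infty(2^mh)^{1/2}.$$

Take for $m$ the multiple of 12 nearest to $\frac12\log(1/h)$. □

We turn to the lower bound. The next lemma shows that a short random segment in $\mathbb T^n$ does nearly as well as a sample from any sufficiently spread measure. The vectors $Y=(Y_i)$ and $a=(a_i)$ are independent, and expectations are over both.

LEMMA 4.5. Let $Q$ be a measure on $\mathbb T^n$ with a bounded density and total mass at least $1-n^{-2}$. Suppose that every cube $B$ of level $m$ satisfies

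$$Q(B)\le\lambda^n(B)\quad(m\le\ell),\qquad Q(B)\le2^{m/2}\lambda^n(B)\quad(m>\ell).\tag{4.3}$$

Then, for every continuous $\Phi$ on $\mathbb T^n$,

$$E\sup_{0\le v\le1/n}\Phi(Y-va)\ge\int\Phi\,dQ-C\|\Phi\|_\infty/n,$$

with $C$ absolute.

Proof. Let $L$ be the density of $Q$, and put $X=n\int_0^{1/n}L(Y-va)\,dv$. Then $1-n^{-2}\le EX\le1$.

Fix $v\ne v'$ and put $s=|v-v'|$. The vector $Y-va$ is uniform and independent of $a$. Given this vector, $Y-v'a$ is uniform on a cube of side $s$. Let $m=\lceil\log(n^3/s)\rceil$. The cubes of level $m$ meeting that cube have total volume at most

$$s^n(1+2n^{-3})^n\le s^n(1+3n^{-2}).$$

Also $2^m\le2n^3/s$, and $m\le\ell$ when $s\ge n^{-9}$. By (4.3),

$$E\,L(Y-va)L(Y-v'a)\le(1+3n^{-2})\big\{1+(2n^3/s)^{1/2}I(s<n^{-9})\big\}.$$

For independent uniform $v,v'\in[0,1/n]$, the density of $s$ is at most $2n$. Integration gives $EX^2\le1+Cn^{-2}$, and hence $E|X-1|\le C/n$.

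Let $\Phi^*$ be the supremum in the statement. Then

$$E[X\Phi^*]\ge n\int_0^{1/n}E\,(L\Phi)(Y-va)\,dv=\int\Phi\,dQ.$$

Replacing $X$ by one costs at most $C\|\Phi\|_\infty/n$. □

The conditions defining $\mathcal N_n$ control only averages, whereas (4.3) concerns every cube. To pass from one to the other we must remove the large values of the densities of $\nu$. This has to be done without disturbing coarser levels, where much less entropy is available.

LEMMA 4.6. There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $\nu\in\mathcal N_n$, $m_j=2^j\ell$ and $N=\lceil n^{3/10}\rceil$. Let $\rho_j$ equal $\nu(I)/\lambda(I)$ on each interval $I$ of level $m_j$. Then there is a probability density $q$ on $\mathbb T$ with

$$\int|q-\rho_N|\,d\lambda\le Cn^{-3/5},\tag{4.4}$$

such that the $n$-fold product of $[1+\kappa(q-1)]\,d\lambda$, restricted to a suitable set, satisfies the hypotheses of Lemma 4.5.

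Proof. *Truncation.* Under $\lambda$, the $\rho_j$ form a martingale with $\rho_0=1$ and $\int\varphi(\rho_j)\le m_j/n$. Put

$$z_j=j+1+m_jn^{-1/10}.$$

For $j\ge1$ and $r>e^{z_j}$ we have $\varphi(r)\ge rz_j/2$. Hence

$$b_j:=\int\rho_j\,I(\rho_j>e^{z_j})\,d\lambda\le\frac{2m_j}{nz_j}\le2n^{-9/10}.\tag{4.5}$$

Let $G_0=\mathbb T$ and $G_j=\{\rho_i\le e^{z_i}\text{ for }1\le i\le j\}$. Define

$$h_j=\Pi_{m_{j-1}}\big[\rho_j1_{G_{j-1}\setminus G_j}\big],\qquad H_j=\sum_{i=1}^jh_i,\qquad q_j=\rho_j1_{G_j}+H_j.$$

Thus the mass removed at step $j$ is spread evenly over its interval of level $m_{j-1}$. We have $q_0=1$ and $\Pi_{m_{j-1}}q_j=q_{j-1}$. Since $h_j\le\rho_{j-1}1_{G_{j-1}}\le e^{z_{j-1}}$ and $z_j-z_{j-1}\ge1$,

$$H_j\le e^{z_j},\qquad q_j\le2e^{z_j}.\tag{4.6}$$

Moreover $\int h_j\le b_j$ and $\int|q_N-\rho_N|\le2\int H_N$. So $q=q_N$ satisfies (4.4), by (4.5).

*Entropy after truncation.* Put $\chi(x)=x\ln(e+x)$. For all $r,x\ge0$,

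$$\varphi(r+x)\le C\{\varphi(r)+\chi(x)\}.$$

For $r+x\le4$ this follows from $\varphi'\le\ln4$. Otherwise $y=\max(r,x)>2$, and $\varphi(r+x)\le\varphi(2y)\le C\min\{\varphi(y),\chi(y)\}$.

Telescoping and (4.6) give $\chi(H_j)\le C\sum_{i\le j}z_ih_i$. Also $\varphi(\rho_j1_{G_j})\le\varphi(\rho_j)+1_{G_j^c}$ and $\lambda(G_j^c)\le\sum_{i\le j}b_i$. By (4.5) and $\sum_{i\le j}m_i\le2m_j$, we obtain

$$\int\varphi(q_j)\,d\lambda\le C_1m_j/n,\tag{4.7}$$

with $C_1$ absolute.

*The product measure.* Put $p_j=1+\kappa(q_j-1)$. Then $p_j\le2e^{z_j}$, and convexity gives $\int\varphi(p_j)\le\kappa C_1m_j/n$. For $\theta>0$, $R\ge1$ and $0\le r\le R$, comparison of second derivatives shows that

$$r^{1+\theta}\le1+(1+\theta)(r-1)+\theta(1+\theta)R^\theta\varphi(r).$$

For $j\ge1$, take $R=2e^{z_j}$ and $\theta=4/z_j\le2$. It follows that

$$\int p_j^{1+\theta}\,d\lambda\le1+C_2\kappa\theta m_j/n,$$

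with $C_2\ge1$ absolute. Fix $\kappa=1/(25C_2)$.

Let $P_0$ be the $n$-fold product of $p_N\,d\lambda$. By Markov's inequality,

$$P_0\Big\{\prod_ip_j(y_i)>2^{m_j/4}\Big\}\le\exp\Big\{\theta m_j\Big(\frac1{25}-\frac{\ln2}4\Big)\Big\}\le e^{-m_j/(2z_j)}.$$

Since $2^j/(j+1)\ge2j/3$, the last expression is at most $e^{-j\ell/6}+\exp(-n^{1/10}/4)$. Its sum over $1\le j\le N$ is at most $n^{-2}$ for large $n$.

Let $Q$ be the restriction of $P_0$ to the set where none of these $N$ events occurs. Its mass is at least $1-n^{-2}$. Since $p_0=1$, the first part of (4.3) holds. Each cube $B$ of level $m_j$ has $Q(B)\le2^{m_j/4}\lambda^n(B)$. Summation over subcubes gives the second part of (4.3) for $m_{j-1}<m\le m_j$. For $m>m_N$ it holds because the density of $Q$ is at most $2^{m_N/4}$. □

PROPOSITION 4.7. Under (C), uniformly in $\nu\in\mathcal N_n$,

$$E\sup_{0\le v\le1/n}n^{-1/2}\sum_{i=1}^n\Big[\psi(Y_i-va_i)-\int\psi\,d\lambda\Big]\ge\kappa\sqrt n\int\psi\,d(\nu-\lambda)-Cn^{-1/10}.$$

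Proof. Take $Q$ from Lemma 4.6, and apply Lemma 4.5 to $\Phi(y)=n^{-1/2}\sum[\psi(y_i)-\int\psi\,d\lambda]$. As $\|\Phi\|_\infty\le C\sqrt n$, the left side is at least

$$\kappa\sqrt n\int\psi\,(q-1)\,d\lambda-Cn^{-1/2}.$$

By (4.4) and (C),

$$\Big|\int\psi q\,d\lambda-\int\psi\,d\nu\Big|\le Cn^{-3/5}+\omega_\psi(2^{-m_N})\le Cn^{-3/5}+CN^{-2}\le Cn^{-3/5}.\qquad\square$$

Proof of Theorem 3.1. Lemma 4.1 and Proposition 4.3 give (3.1), since $\sigma\le2\omega_\psi$. Together with Lemma 4.4 they give (i).

Now assume (C), and put $V_n(a)=V(w,a,1/n)$ with $w_i=n^{-1/2}$. Proposition 4.7, applied to $\psi$ and to $-\psi$, gives

$$EV_n(a)\ge\kappa\Gamma_n(\psi)-Cn^{-1/10}.\tag{4.8}$$

In the generic design, $n^{-1/2}\le2c_{ni}$. Moreover, for $|v|\le1/n$ we have $va_i=uc_{ni}$ with $|u|\le2n^{-1/2}\le K$. Lemma 4.1 therefore yields

$$V_n(a)\le C\big\{E(\Delta_n\mid a)+\omega_\psi(n^{-1/2})\big\}.\tag{4.9}$$

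Inequalities (4.8) and (4.9) prove (3.2).

For (ii), suppose that $\Delta_n\xrightarrow{P}0$ for a set of sequences $a$ of positive probability. By (F3) and (4.9), $V_n(a)\to0$ on that set. Changing finitely many $a_i$ changes $V_n(a)$ by $O(n^{-1/2})$. So $V_n(a)\to0$ almost surely, by Kolmogorov's zero-one law.

It follows that

$$\sup_{|v|\le1/n}\Big|n^{-1/2}\sum_{i=1}^n[\psi(Y_i-va_i)-\psi(Y_i)]\Big|\xrightarrow{P}0$$

under the joint law of the pairs $(Y_i,a_i)$. Under that law the summands are independent, centered and uniformly $O(n^{-1/2})$. By (F3), $EV_n(a)\to0$. Then (4.8) gives $\Gamma_n(\psi)\to0$, contrary to the hypothesis of (ii). □

Remark (1). Under the assumptions of [13], $\Delta_n\xrightarrow{P}0$ for scores of bounded variation (see also [10]). Since $\Delta_n$ is a seminorm in $\psi$, parts (i) and (ii) of Theorem 3.1 then extend to the sum of such a score and a member of $\mathcal C$. The criterion is applied to the second summand.

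Remark (2). The proof of Theorem 3.1(ii) uses only $|u|\le2n^{-1/2}$. The failure therefore persists when $K$ is replaced by any bounded sequence $K_n\ge2n^{-1/2}$.

Remark (3). Condition (C) is used only in Proposition 4.7, to discard levels beyond $m_N$. We do not claim that $\Gamma_n(\psi)\to0$ is necessary without it. Theorem 3.1(i) and Theorem 3.2 do not assume (C).
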